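# Optimal coresets for the Sinkhorn divergence via scaled kernel embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many of $n$ observations in $\mathbb R^d$ a convexly weighted coreset must keep in order to be lossless for the Sinkhorn divergence. Kokot and Luedtke gave a construction with $\omega(\log^d n)$ points and superquadratic running time, derived from a theorem on divergences that are smooth in a kernel mean embedding. We extend that theorem to nonlinear embeddings, in which the kernel is rescaled by a function of the distribution. For the Sinkhorn divergence we obtain a deterministic $O(n)$ time algorithm that keeps $(1+o(1))(\log n/\log\log n)^d/d!$ points. Both this rate and its leading constant are optimal in every dimension. We also find the optimal finite sample size for every regularization level and every accuracy, up to a factor depending only on $d$.

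## 1 Introduction

We study the compression of a sample to a small weighted subset. Let $\mathbb P_n$ be the empirical distribution of $n$ independent draws from a distribution $\mathbb P$ on a compact set $\mathcal X\subset\mathbb R^d$. A coreset is a probability distribution $P_m$ carried by few of these observations. Given a divergence $D$, write $D(\mu):=D(\mu,\mathbb P)$, and call the coreset *lossless* if
$$D(P_m)=D(\mathbb P_n)+o_p(1/n).$$

Kokot and Luedtke (2025) reduced this problem to compression in maximum mean discrepancy (MMD). Their main theorem assumes that $D$ is second order Hadamard differentiable in the MMD of a known kernel. It produces a lossless coreset once the worst case spectral tail $T(m)$ of that kernel is $o(1/n)$. Their principal application is the Sinkhorn divergence, for which they take $m=\omega(\log^d n)$ and spend $O(n^2m+m^3)$ time. They leave optimality and finite sample guarantees open.

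The MMD step is now well understood. Recombination gives squared errors of the order of the spectral tail (Hayakawa et al., 2022; see also Li et al., 2024), and Neumayer et al. (2026) gain the optimal further factor $1/m$. Less is known about Sinkhorn coresets. Yin et al. (2026) bound an entropic transport loss at the quantization rate $m^{-1/d}$, and Hajal et al. (2026) use such coresets for active learning. We know of no improvement on $\omega(\log^d n)$ and of no lower bound.

MMD results do not transfer directly, because the kernel that governs the Sinkhorn divergence is a Gaussian kernel multiplied by a scaling that depends on $\mathbb P$. We show that this scaling cannot be discarded (Proposition 8). We also show that it can be computed once from the data and then held fixed.

This paper makes three contributions.

1. We extend the main theorem of Kokot and Luedtke to a strictly larger class of divergences for a given kernel, under a weaker spectral condition (Theorem 3).
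2. We prove that the size threshold for lossless Sinkhorn compression, in the worst case over $\mathbb P$, is asymptotically
$$N_n:=\frac1{d!}\Big(\frac{\log n}{\log\log n}\Big)^d,$$
and we attain it in linear time. The order $N_n$ is necessary for every $\mathbb P$ with a density (Theorem 4).
3. We give matching nonasymptotic bounds on the size of a Sinkhorn coreset for all regularization levels and accuracies (Theorem 5).

Several ingredients come from earlier work. The embedding we use for the Sinkhorn divergence is implicit in Feydy et al. (2019). It was developed by Lavenant et al. (2024), who compare it with the Hessian of the divergence and with the induced geodesic distance. Wang et al. (2023) compress measures weighted by entropic potentials within the online Sinkhorn algorithm, and Altschuler et al. (2019) use Taylor expansions of the Gaussian kernel to accelerate Sinkhorn iterations. The high accuracy rate in Theorem 5 has the form found by Ma et al. (2024) for univariate Gaussian mixtures in $f$-divergences. We follow their strategy of local moment matching for the upper bound and low rank approximation for the lower bound. What is new here is the comparison with the Sinkhorn divergence itself, including a version with constants free of the regularization, and the argument giving the exact constant $1/d!$.

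## 2 The General Case

### 2.1 Notation and definitions

Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$, normalized so that $k(x,x)\le1$, with reproducing kernel Hilbert space (RKHS) $\mathcal F$. For a signed measure $\gamma$, put $K\gamma:=\int k(\cdot,y)\,d\gamma(y)$ and $\|\gamma\|_K:=\|K\gamma\|_{\mathcal F}$. Then
$$\langle f,K\gamma\rangle_{\mathcal F}=\int f\,d\gamma,\qquad \|f\|_\infty\le\|f\|_{\mathcal F},\qquad \|\gamma\|_K\le|\gamma|(\mathcal X).$$

Let $I$ be an interval. Let $\omega:\mathcal X\times I\to\mathbb R$ be bounded and continuous, and suppose it is nonincreasing and $\Lambda$-Lipschitz in its second argument. A *scaled embedding* assigns to each $\mu\in\mathcal P(\mathcal X)$ a function $u_\mu\in\mathcal F$, with values in $I$, such that
$$u_\mu=K(a_\mu\mu),\qquad a_\mu(x):=\omega(x,u_\mu(x)).$$
The choice $\omega\equiv1$ gives the kernel mean embedding. We measure discrepancies by
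$$\rho(\mu,\nu):=\|u_\nu-u_\mu\|_{\mathcal F},\qquad \Delta(\mu,\nu):=\|a_\mu(\nu-\mu)\|_K .$$
Thus $\Delta(\mu,\nu)$ is the MMD for the kernel $a_\mu(x)k(x,y)a_\mu(y)$.

We call $D$ *second order stable* at $\mathbb P$ if $D(\nu_j)-D(\mu_j)=o(t_j^2)$ whenever $t_j\downarrow0$ and the sequences $(u_{\mu_j}-u_{\mathbb P})/t_j$ and $(u_{\nu_j}-u_{\mathbb P})/t_j$ converge in $\mathcal F$ to the same limit. A second order Hadamard differentiable divergence, with $\dot D=0$ as in Kokot and Luedtke (2025), has this property for $\omega\equiv1$. Indeed, $D(\mu_j)/t_j^2$ and $D(\nu_j)/t_j^2$ then converge to the same value of $\ddot D$.

Let $\sigma_1^n\ge\sigma_2^n\ge\cdots$ be the eigenvalues of the normalized Gram matrix $[k(X_i,X_j)/n]$, and let $\sigma_j$ be the eigenvalues of $k$ in $L^2(\mathbb P)$. The quantity $T(m)$ is the supremum of $\sum_{j>m}\sigma_j^n$ over all samples. We work instead with
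$$\tau_n(m):=\mathbb E\sum_{j>m}\sigma_j^n\ \le\ \min\Big\{T(m),\ \sum_{j>m}\sigma_j\Big\}.$$
For the second bound, note that $\sum_{j>m}\sigma_j^n$ is the minimum of $\int\operatorname{dist}(k(x,\cdot),V)^2\,d\mathbb P_n(x)$ over subspaces $V$ of dimension at most $m$, and insert the subspace that is optimal for $\mathbb P$.

### 2.2 Main results

The scaling of a coreset differs from that of the data. Our first lemma shows that ignoring this change can only overestimate the error. Its proof is the monotonicity argument used for the stability of regularized kernel estimators (Steinwart and Christmann, 2008, Chapter 5).

**Lemma 1 (Frozen scaling).** *For all $\mu,\nu\in\mathcal P(\mathcal X)$, we have $\rho(\mu,\nu)\le\Delta(\mu,\nu)\le(1+\Lambda)\rho(\mu,\nu)$.*

*Proof.* We have
$$u_\nu-u_\mu=K(a_\mu(\nu-\mu))+K((a_\nu-a_\mu)\nu).\tag{1}$$
Take the inner product with $u_\nu-u_\mu$. The last term contributes $\int(u_\nu-u_\mu)(a_\nu-a_\mu)\,d\nu\le0$, so $\rho^2\le\rho\Delta$. That term also has norm at most $\|a_\nu-a_\mu\|_\infty\le\Lambda\rho$, which gives the second inequality. ∎

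**Lemma 2 (Lossless reduction).** *If $D$ is second order stable at $\mathbb P$ and $\rho(\mathbb P_n,P_m)=o_p(n^{-1/2})$, then $P_m$ is lossless.*

It therefore suffices to compute $a_{\mathbb P_n}$, rescale the Gram matrix by it, and apply any MMD compression method.

**Theorem 3 (Main result).** *Let $D$ be second order stable at $\mathbb P$ for some scaled embedding with kernel $k$.*

*(a) If $\tau_n(m)=o(1/n)$, a lossless coreset on at most $m+1$ points can be constructed from the values $a_{\mathbb P_n}(X_i)$ in $O(n^2m+m^3\log(n/m))$ time.*

*(b) If $\tau_n(m)=o(m/n)$, there is a lossless coreset on $O(m)$ points.*

Lemma 2 and Theorem 3 are proved in Appendix A. Part (a) with $\omega\equiv1$ recovers the main theorem of Kokot and Luedtke. The extra factor $m$ in part (b) comes from the quadrature theorem of Neumayer et al. (2026).

## 3 Application: Sinkhorn Coresets

### 3.1 Overview

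For $\varepsilon>0$, define
$$\operatorname{OT}_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2d\pi+\varepsilon\operatorname{KL}(\pi\,\|\,\mu\otimes\nu),$$
$$S_\varepsilon(\mu,\nu):=\operatorname{OT}_\varepsilon(\mu,\nu)-\tfrac12\operatorname{OT}_\varepsilon(\mu,\mu)-\tfrac12\operatorname{OT}_\varepsilon(\nu,\nu).$$
Running times count exact arithmetic operations, comparisons, and evaluations of $\exp$, $\log$ and $\lfloor\cdot\rfloor$.

**Theorem 4 (Optimal Sinkhorn compression).** *Fix $d\ge1$ and $\varepsilon>0$.*

*(a) For every compactly supported $\mathbb P$, Algorithm 1 runs in $O(n)$ time and returns a coreset on at most $(1+o(1))N_n$ points. It satisfies $S_\varepsilon(\mathbb P_n,P_m)=o(1/n)$ uniformly over samples from $\operatorname{supp}\mathbb P$, and*
$$S_\varepsilon(\mathbb P,P_m)=S_\varepsilon(\mathbb P,\mathbb P_n)+o_p(1/n).$$

*(b) There is a compactly supported $\mathbb P$ with the following property. For each $\eta\in(0,1)$ there is $c>0$ such that, with probability tending to one, every distribution $\nu$ on at most $(1-\eta)N_n$ of the observations has $S_\varepsilon(\mathbb P,\nu)\ge n^{-1+c}$.*

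*(c) Let $\mathbb P$ be compactly supported with a nonzero absolutely continuous part. For each $\eta\in(0,1)$ there is $c>0$ such that, for large $n$, every distribution $\nu$ on at most $(1-\eta)2^{-d}N_n$ points of $\mathbb R^d$ has $S_\varepsilon(\mathbb P,\nu)\ge n^{-1+c}$.*

Since $S_\varepsilon(\mathbb P,\mathbb P_n)=O_p(1/n)$, a coreset below these thresholds is worse than the full sample by a power of $n$.

The next result lets the regularization vary. For an accuracy $\delta>0$, put $L:=\log(\varepsilon/\delta)$ and
$$\Psi(\varepsilon,\delta):=\begin{cases}\delta^{-1/2},&L<1,\\[4pt] \dfrac{L}{\log(1+\sqrt{\varepsilon L})},&L\ge1.\end{cases}$$

**Theorem 5 (All regularization levels).** *Let $\varepsilon,\delta>0$ and $\mu\in\mathcal P([0,1]^d)$.*

*(a) Some distribution $\nu$ on at most $C_d(1+\Psi(\varepsilon,\delta))^d$ points of $\operatorname{supp}\mu$ satisfies $S_\varepsilon(\mu,\nu)\le\delta$.*

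*(b) Suppose $\mu$ dominates $b$ times Lebesgue measure on $[0,1]^d$, where $b>0$. Then every finitely supported $\nu$ with $S_\varepsilon(\mu,\nu)\le\delta$ has at least $c_{d,b}(1+\Psi(\varepsilon,\delta))^d$ atoms.*

*The positive constants depend only on their subscripts.*

Part (a) with $\mu=\mathbb P_n$ is a finite sample guarantee. For $\varepsilon,\delta\le1$ the optimal size passes through three regimes:

1. For $L<1$ it has the Wasserstein quantization order $\delta^{-d/2}$.
2. For $1\le L\le1/\varepsilon$ it has order $(L/\varepsilon)^{d/2}$.
3. For $L\ge1/\varepsilon$ it has order $(L/\log(1+\varepsilon L))^d$.

Theorems 4 and 5 are proved in Appendices D and E, using the estimates of the next two subsections. Dividing all coordinates by $\sqrt\varepsilon$ turns $S_\varepsilon$ into $\varepsilon S_1$. From now on we take $\varepsilon=1$ and drop the subscript.

### 3.2 Entropic optimal transport potentials

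Let $k(x,y)=e^{-\|x-y\|^2}$, with RKHS $\mathcal H$ on $\mathbb R^d$, and put $\mathcal T_\mu f:=-\log K(e^f\mu)$. We use the following standard facts (Feydy et al., 2019; Lavenant et al., 2024, Section 2).

For compactly supported $\mu,\nu$ there are potentials $\phi=\mathcal T_\nu\psi$ and $\psi=\mathcal T_\mu\phi$, unique up to $(\phi+c,\psi-c)$. The optimal plan is $\pi=e^{\phi\oplus\psi}k\,(\mu\otimes\nu)$, and $\operatorname{OT}(\mu,\nu)=\int\phi\,d\mu+\int\psi\,d\nu$. For locally bounded measurable $f,g$, weak duality gives
$$\operatorname{OT}(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu-\log\iint e^{f\oplus g}k\,d\mu\,d\nu.\tag{2}$$
When $\mu=\nu$, both potentials can be taken equal to the unique solution $\phi_\mu$ of $\phi_\mu=\mathcal T_\mu\phi_\mu$.

Set $a_\mu:=e^{\phi_\mu}$, $u_\mu:=1/a_\mu$ and $\tilde\mu:=a_\mu\mu$. Then
$$u_\mu=K\tilde\mu,\qquad\|u_\mu\|_{\mathcal H}^2=\int u_\mu a_\mu\,d\mu=1,$$
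so $u_\mu\le1\le a_\mu$. Take $\mathcal X$ to be the closed ball of radius $R$ about the origin, and let $\kappa:=e^{-4R^2}$. For $\mu\in\mathcal P(\mathcal X)$ we have $\kappa\le u_\mu\le1$ on $\mathcal X$. Hence $\mu\mapsto u_\mu$ is a scaled embedding with $\omega(x,t)=1/t$ and $I=[\kappa,1]$. The symbols $\rho$ and $\Delta$ now refer to this embedding.

**Lemma 6 (Potential stability).** *For $\mu,\beta\in\mathcal P(\mathcal X)$, the potentials $(\phi,\psi)$ of $(\mu,\beta)$ can be normalized so that*
$$\|e^{-\phi}-u_\beta\|_{\mathcal H}\le C\rho(\mu,\beta),\qquad e^{-\phi}\ge c\ \text{ on }\mathcal X,$$
*where $c,C>0$ depend only on $R$.*

### 3.3 Sinkhorn divergence

Lemma 6 leads to a global inequality that takes the place of a Taylor expansion. Below, $W_1$ is the 1-Wasserstein distance.

**Theorem 7 (Global comparison).** *There are $c,C>0$, depending only on $d$ and $R$, such that for all $\mu,\nu,\beta\in\mathcal P(\mathcal X)$ and $s:=\rho(\mu,\nu)+\rho(\mu,\beta)$,*
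$$|S(\nu,\beta)-S(\mu,\beta)|\le C\big[s\,\rho(\mu,\nu)+s^2\,W_1(\mu,\nu)\big],\tag{3}$$
$$c\,\Delta(\mu,\nu)^2\le S(\mu,\nu)\le C\,\Delta(\mu,\nu)^2.\tag{4}$$
*Moreover, $S(\cdot,\mathbb P)$ is second order stable at every $\mathbb P\in\mathcal P(\mathcal X)$.*

Lavenant et al. (2024) showed that the Hessian of $S$ at $\mu$ is equivalent to the quadratic form $\Delta(\mu,\cdot)^2$. By (4), compressing for $S$ and compressing for its second order term are then equivalent up to constants. Kokot and Luedtke (2025, Appendix A) conjectured an equivalence of this kind for divergences of practical interest.

The scaling in (4) is needed.

**Proposition 8 (Necessity of the scaling).** *If $\operatorname{supp}\mathbb P$ has nonempty interior, then $S(\cdot,\mathbb P)$ is not second order Hadamard differentiable at $\mathbb P$ for the unscaled Gaussian MMD $\|\cdot\|_K$.*

Theorem 3 therefore covers strictly more divergences for the Gaussian kernel than its predecessor does. Proposition 8 also conflicts with the "Sinkhorn kernel" theorem of Kokot and Luedtke, which asserts such differentiability. Their proof treats multiplication by a continuous function as a bounded operation for $\|\cdot\|_K$, and this fails for $a_{\mathbb P}$. We use none of their Sinkhorn results. The statement of their Sinkhorn compression theorem follows from Theorem 4(a).

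The constants in Theorem 7 deteriorate rapidly as $R$ grows, which corresponds to small $\varepsilon$. We remove this dependence by adding one linear constraint for each cell $U=z+[0,1)^d$, $z\in\mathbb Z^d$. Write $\xi(x,y):=a_\mu(x)k(x,y)a_\mu(y)$.

**Lemma 9 (Diameter-free comparison).** *Let $\mu,\nu$ be compactly supported, and put $w(x):=\int\xi(x,y)\,d(\nu-\mu)(y)$. If $\int_Uw\,d\mu=0$ for every unit cell $U$, then*
$$S(\mu,\nu)\le10d\,\big[\Delta(\mu,\nu)+\Delta(\mu,\nu)^2\big].$$

The results of Sections 3.2 and 3.3 are proved in Appendix C.

### 3.4 A linear time algorithm

Given a distribution $\mu$ and $r$ integrable functions, some distribution on at most $r+1$ points of $\operatorname{supp}\mu$ gives these functions the same means (Richter, 1957). If $\mu$ has $N$ atoms, Carathéodory elimination finds one in $O(Nr^3)$ operations. We call this *recombination*.

Algorithm 1 first makes a coarse reduction, so that the scaling is computed on only $O(n^{1/4})$ points.

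> **Algorithm 1: Scaled recombination**
>
> 1. Partition space into cubes of side $n^{-1/(4d)}$. Within each cube, recombine the observations, preserving their mass and all moments of degree less than $4d$. Call the result $\mu$.
> 2. On the atoms of $\mu$, start from $f=0$ and repeat $f\leftarrow\mathcal T_\mu f$ for $\lceil\log^2n\rceil$ steps. Set $\hat a:=e^f/\|e^f\mu\|_K$.
> 3. Let $p\ge3$ be the least integer with $p!\ge n(\log p)^p$. Recombine $\mu$, preserving the means of $\hat a(x)e^{-\|x\|^2}x^\alpha$ for all multi-indices $|\alpha|<p$. Return the result $P_m$.

## 4 Discussion

Freezing the scaling at the empirical distribution reduces compression in a nonlinear embedding to ordinary MMD compression. For the Sinkhorn divergence, this reduction is accurate enough to give the exact worst case size.

Some questions remain. For a distribution with a density, Theorem 4 places the threshold between $2^{-d}N_n$ and $N_n$. Remark 11 closes this gap for densities bounded below on an interval, but we do not know the constant when $d\ge2$. Theorem 5 controls $S_\varepsilon(\mathbb P_n,P_m)$ for all $\varepsilon$, whereas the lossless expansion around $\mathbb P$ is proved only for fixed $\varepsilon$. Finally, the constant in the $O(n)$ running time grows quickly with $d$, and we have not studied Algorithm 1 in finite precision.

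## References

- J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed (2019). Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*.
- Yu. Brudnyi, M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya* 7.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- J. Franklin, J. Lorenz (1989). On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114/115.
- R. Hajal, M. Besançon, J. Malick (2026). Low-budget active learning through entropic optimal transport. arXiv:2610.01199.
- S. Hayakawa, H. Oberhauser, T. Lyons (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.
- A. Kokot, A. Luedtke (2025). Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.
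- H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- L. Li, R. Dwivedi, L. Mackey (2024). Debiased distribution compression. arXiv:2404.12290.
- Y. Ma, Y. Wu, P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- S. Neumayer, M. Schäfer, T. Ullrich (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
- H. Richter (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3.
- I. Steinwart, A. Christmann (2008). *Support Vector Machines*. Springer.
- I. Steinwart, D. Hush, C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
- A. Stroud (1971). *Approximate Calculation of Multiple Integrals*. Prentice-Hall.
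- J. Tropp, A. Yurtsever, M. Udell, V. Cevher (2017). Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*.
- F. Wang, C. Poon, T. Shardlow (2023). Compressed online Sinkhorn. arXiv:2310.05019.
- H. Yin, C. Liu, X. Wang (2026). EMS coreset: an efficient expectation-maximization algorithm for Sinkhorn coreset. arXiv:2608.16101.

## Appendix A. Functional compression

**Proof of Lemma 2.** We first show that $Z_n:=\sqrt n(u_{\mathbb P_n}-u_{\mathbb P})$ is tight in $\mathcal F$. By (1),
$$Z_n=\sqrt n\,K\big(a_{\mathbb P}(\mathbb P_n-\mathbb P)\big)+K\big(\sqrt n(a_{\mathbb P_n}-a_{\mathbb P})\mathbb P_n\big).$$
The first term is tight by the central limit theorem in a separable Hilbert space. By Lemma 1 its norm dominates $\|Z_n\|_{\mathcal F}$, so $\|Z_n\|_{\mathcal F}=O_p(1)$.

The second term is the image under $K$ of a measure with total variation at most $\Lambda\|Z_n\|_{\mathcal F}=O_p(1)$. The operator $K$ maps the total variation unit ball into the closed convex hull of the compact set $\{\pm k(x,\cdot):x\in\mathcal X\}$, and this hull is compact. So the second term is tight as well.

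Fix a compact set $\mathcal K\subset\mathcal F$ and $\eta>0$. There is $\zeta>0$ such that $|D(\nu)-D(\mu)|\le\eta t^2$ whenever
$$0<t\le\zeta,\qquad(u_\mu-u_{\mathbb P})/t\in\mathcal K,\qquad\rho(\mu,\nu)\le\zeta t.$$
Otherwise, counterexamples with $\zeta\to0$ would have a subsequence violating stability. Apply this with $t=n^{-1/2}$, $\mu=\mathbb P_n$ and $\nu=P_m$, choosing $\mathcal K$ to contain $Z_n$ with probability arbitrarily close to one. ∎

We use two known results on MMD compression. Consider a kernel on the sample whose normalized Gram matrix has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

- **(M1)** In $O(n^2m+m^3\log(n/m))$ time one can construct a random distribution on at most $m+1$ observations whose expected squared MMD to $\mathbb P_n$ is at most $8\sum_{j>m}\lambda_j$. This combines Tropp et al. (2017, Theorem 4.1) with Hayakawa et al. (2022), as in the proof of the "Fast MMD compression" lemma of Kokot and Luedtke (2025) with oversampling parameter 3.
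- **(M2)** There is an absolute constant $C_0$ such that, for each $r\ge1$, the infimum of the squared MMD to $\mathbb P_n$ over nonnegative measures on at most $C_0r$ observations is at most $r^{-1}\sum_{j>r}\lambda_j$ (Neumayer et al., 2026, Theorem 1.4).

**Proof of Theorem 3.** Write $a=a_{\mathbb P_n}$. The kernel $a(x)k(x,y)a(y)$ has $\lambda_j\le\|\omega\|_\infty^2\sigma_j^n$. In case (a), (M1) gives $\mathbb E\,\Delta(\mathbb P_n,P_m)^2=o(1/n)$, and Lemmas 1 and 2 apply.

In case (b), use (M2) with $r=m+1$ for the kernel $a(x)k(x,y)a(y)+1$. Adding a rank one term shifts the eigenvalues by at most one index. We obtain a nonnegative measure $\gamma$ on $O(m)$ observations with
$$\|a(\gamma-\mathbb P_n)\|_K^2+(\gamma(\mathcal X)-1)^2\le\frac{\|\omega\|_\infty^2}{m}\sum_{j>m}\sigma_j^n+n^{-2}=o_p(1/n).$$
With probability tending to one, $\gamma\ne0$. Set $P_m:=\gamma/\gamma(\mathcal X)$. Then $\|a(P_m-\gamma)\|_K\le\|\omega\|_\infty|1-\gamma(\mathcal X)|$, so again $\Delta(\mathbb P_n,P_m)=o_p(n^{-1/2})$. ∎

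## Appendix B. General facts

### B.1 The Gaussian RKHS

The functions $e_\alpha(x):=(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\|x\|^2}$ form an orthonormal basis of $\mathcal H$, and every member of $\mathcal H$ extends to an entire function on $\mathbb C^d$ (Steinwart et al., 2006). By the reproducing property, derivatives of any fixed order are uniformly bounded on $\mathbb R^d$ over the unit ball of $\mathcal H$.

For a polynomial $g$, let $|g|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $\deg g\le p$, then
$$\|ge_0\|_{\mathcal H}\le\sqrt{p!}\,|g|_1.\tag{5}$$

The sum $\sum_{|\alpha|\ge p}e_\alpha(x)^2$ is the probability that a Poisson variable of mean $2\|x\|^2$ is at least $p$. It is therefore at most $(2\|x\|^2)^p/p!$. Suppose a signed measure $\gamma$ is carried by the ball of radius $R$ about $z$ and annihilates $e_\alpha(\cdot-z)$ for all $|\alpha|<p$. Translation invariance and Minkowski's inequality then give
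$$\|\gamma\|_K\le|\gamma|(\mathbb R^d)\,\big((2R^2)^p/p!\big)^{1/2}.\tag{6}$$

### B.2 Consequences of duality

Part (i) of the next lemma is due to Feydy et al. (2019).

**Lemma 10.** *For compactly supported $\mu,\nu$ with optimal plan $\pi$:*

*(i) $S(\mu,\nu)\ge\frac12\rho(\mu,\nu)^2$.*

*(ii) $0\le\int(\phi_\mu-\phi_\nu)\,d\nu\le\frac12\Delta(\mu,\nu)^2$.*

*(iii) $\int\|x-y\|^2d\pi\le2S(\mu,\nu)+d$.*

*Proof.* (i) Taking $(f,g)=(\phi_\mu,\phi_\nu)$ in (2) gives
$$S\ge-\log\langle u_\mu,u_\nu\rangle\ge1-\langle u_\mu,u_\nu\rangle=\tfrac12\rho^2 .$$

(ii) Jensen's inequality gives
$$\int(\phi_\nu-\phi_\mu)\,d\nu\le\log\int a_\nu u_\mu\,d\nu=\log\langle u_\mu,u_\nu\rangle\le0 .$$
Next, $\langle K(a_\mu\nu),u_\mu\rangle=1$, so $\|a_\mu\nu\|_K^2=1+\Delta^2$. Applying (2) to $(\nu,\nu)$ with $f=g=\phi_\mu$ yields $2\int\phi_\nu\,d\nu\ge2\int\phi_\mu\,d\nu-\log(1+\Delta^2)$.

(iii) By Jensen's inequality under $\pi$,
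$$\tfrac12\int\|x-y\|^2d\pi-S=\int\Big[\tfrac12\|x-y\|^2+\phi_\mu\oplus\phi_\nu-\phi\oplus\psi\Big]d\pi\le\log\iint e^{-\|x-y\|^2/2}\,d\tilde\mu\,d\tilde\nu .$$
The Fourier transform of $e^{-\|x\|^2/2}$ is positive and at most $2^{d/2}$ times that of $e^{-\|x\|^2}$. By Cauchy–Schwarz, the double integral is at most $2^{d/2}\|\tilde\mu\|_K\|\tilde\nu\|_K=2^{d/2}$. ∎

The embedding can also be inverted. For a nonzero, nonnegative, compactly supported measure $\gamma$,
$$\mu:=\frac{(K\gamma)\,\gamma}{\|\gamma\|_K^2}\quad\text{is a probability distribution with}\quad u_\mu=\frac{K\gamma}{\|\gamma\|_K}.\tag{7}$$
Indeed, $f=-\log(K\gamma/\|\gamma\|_K)$ satisfies $e^f\mu=\gamma/\|\gamma\|_K$, and hence $f=\mathcal T_\mu f$.

## Appendix C. Entropic optimal transport

### C.1 Regularity of potentials

Let $\operatorname{osc}f:=\sup_{\mathcal X}f-\inf_{\mathcal X}f$. For $\mu\in\mathcal P(\mathcal X)$ we have the classical contraction property (cf. Franklin and Lorenz, 1989)
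$$\operatorname{osc}(\mathcal T_\mu f-\mathcal T_\mu g)\le(1-\kappa)\operatorname{osc}(f-g).\tag{8}$$
To verify it, let $f_t=g+t(f-g)$. The derivative of $-\mathcal T_\mu f_t(x)$ in $t$ is the mean of $f-g$ under the distribution proportional to $k(x,\cdot)e^{f_t}\mu$. Since $\kappa\le k\le1$, each of these distributions dominates $\kappa e^{f_t}\mu/\int e^{f_t}d\mu$, whatever the value of $x\in\mathcal X$. Two such means therefore differ by at most $(1-\kappa)\operatorname{osc}(f-g)$. Integrating over $t\in[0,1]$ gives (8).

**Proof of Lemma 6.** Since $\psi=\mathcal T_\mu\mathcal T_\beta\psi$,
$$\psi-\phi_\beta=(\mathcal T_\mu\mathcal T_\beta\psi-\mathcal T_\mu\mathcal T_\beta\phi_\beta)+(\mathcal T_\mu\phi_\beta-\mathcal T_\mu\phi_\mu)+(\phi_\mu-\phi_\beta).$$
By (8),
$$\kappa\operatorname{osc}(\psi-\phi_\beta)\le2\operatorname{osc}(\phi_\mu-\phi_\beta)\le4\kappa^{-1}\rho(\mu,\beta).$$
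Normalize the potentials so that $\psi-\phi_\beta$ vanishes at some point of $\mathcal X$. Since $\rho\le2$ and $1\le a_\beta\le\kappa^{-1}$, we get $e^\psi\ge c$ and $|e^\psi-a_\beta|\le C\rho(\mu,\beta)$ on $\mathcal X$. Both claims follow from $e^{-\phi}=K(e^\psi\beta)$ and $u_\beta=K(a_\beta\beta)$. ∎

### C.2 Sinkhorn divergence

**Proof of Theorem 7.** Let $(\phi^1,\psi^1)$ and $(\phi^2,\psi^2)$ be the potentials of $(\mu,\beta)$ and $(\nu,\beta)$, normalized as in Lemma 6. Insert each pair into (2) for the other transport problem. The logarithmic term vanishes because $K(e^{\psi^i}\beta)=e^{-\phi^i}$ everywhere. Thus
$$\int\phi^1d(\nu-\mu)\le\operatorname{OT}(\nu,\beta)-\operatorname{OT}(\mu,\beta)\le\int\phi^2d(\nu-\mu).$$
Subtracting $\int\phi_\nu\,d\nu-\int\phi_\mu\,d\mu$ and using Lemma 10(ii) gives
$$\int(\phi^1-\phi_\mu)\,d(\nu-\mu)\le S(\nu,\beta)-S(\mu,\beta)\le\int(\phi^2-\phi_\mu)\,d(\nu-\mu)+\tfrac12\Delta(\mu,\nu)^2.\tag{9}$$

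Fix $i\in\{1,2\}$. Lemma 6 and the triangle inequality give $\|e^{-\phi^i}-u_\mu\|_{\mathcal H}\le Cs$. Put $h:=a_\mu(e^{-\phi^i}-u_\mu)$. On $\mathcal X$ we have $1+h\ge c$ and $|h|+\|\nabla h\|\le Cs$, because $a_\mu$ and $\nabla a_\mu$ are uniformly bounded there. Now write
$$\phi^i-\phi_\mu=-h+[h-\log(1+h)].$$
By Cauchy–Schwarz in $\mathcal H$, $|\int h\,d(\nu-\mu)|\le Cs\,\Delta(\mu,\nu)$. The bracket has gradient $h\nabla h/(1+h)$, so it is $Cs^2$-Lipschitz on the convex set $\mathcal X$. Its integral against $\nu-\mu$ is therefore at most $Cs^2W_1(\mu,\nu)$ in absolute value. Since $\Delta(\mu,\nu)\le C\rho(\mu,\nu)\le Cs$, (9) yields (3).

Taking $\beta=\mu$ in (3) gives $S(\mu,\nu)\le C\rho(\mu,\nu)^2$. Together with Lemmas 1 and 10(i), this proves (4).

Finally, take $\mu_j,\nu_j,t_j$ as in the definition of stability, and let $\beta=\mathbb P$. Then $s=O(t_j)$ and $\rho(\mu_j,\nu_j)=o(t_j)$. Lemma 1 gives $\Delta(\mathbb P,\mu_j)\to0$, so $\int a_{\mathbb P}e_\alpha\,d(\mu_j-\mathbb P)\to0$ for every $\alpha$. The functions $a_{\mathbb P}e_\alpha$ span a dense subspace of $C(\mathcal X)$, so $\mu_j\to\mathbb P$ weakly. The same holds for $\nu_j$. Hence $W_1(\mu_j,\nu_j)\to0$, and the right side of (3) is $o(t_j^2)$. ∎

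**Proof of Proposition 8.** Suppose the second derivative $\ddot D$ exists as a continuous quadratic form for $\|\cdot\|_K$. Let $\gamma=g\mathbb P$, with $g$ bounded and of mean zero. Then $\mathbb P+t\gamma$ is a probability distribution for small $|t|$. The first derivative along $\gamma$ vanishes since $S\ge0$. By (4),
$$c\|a_{\mathbb P}\gamma\|_K^2\le\ddot D(\gamma)\le C\|\gamma\|_K^2 .$$
Consequently $K\gamma\mapsto\int a_{\mathbb P}e_0\,d\gamma$ is a bounded linear functional on a subspace of $\mathcal H$. Let $f\in\mathcal H$ represent it. The continuous function $a_{\mathbb P}e_0-f$ is orthogonal in $L^2(\mathbb P)$ to every such $g$, so it equals a constant $c_0$ on $\operatorname{supp}\mathbb P$.

Thus $(f+c_0)u_{\mathbb P}=e_0$ on an open subset of $\mathbb R^d$, and hence on $\mathbb C^d$. In particular, $u_{\mathbb P}$ has no complex zeros. Restricting to the first coordinate axis, we find that
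$$z\mapsto\int e^{2zy_1-\|y\|^2}\,d\tilde{\mathbb P}(y)$$
is a zero-free entire function of exponential type. By Hadamard's factorization theorem it equals $e^{A+Bz}$. Its logarithm has vanishing second derivative at $0$, which forces $y_1$ to be $\mathbb P$-almost surely constant. This contradicts the assumption on the support. ∎

**Proof of Lemma 9.** Write $S=S(\mu,\nu)$ and $\Delta=\Delta(\mu,\nu)$. Let $(\phi,\psi)$ be the potentials of $(\mu,\nu)$, and put $F:=\phi-\phi_\mu$. For each $y$, the measure $\xi(\cdot,y)\mu$ is a probability distribution. Jensen's inequality therefore gives
$$\psi(y)-\phi_\mu(y)=-\log\int e^{F(x)}\xi(x,y)\,d\mu(x)\le-\int F(x)\xi(x,y)\,d\mu(x).$$
Since $\int\xi(x,y)\,d\nu(y)=1+w(x)$, Lemma 10(ii) yields
$$S=\int F\,d\mu+\int(\psi-\phi_\mu)\,d\nu+\int(\phi_\mu-\phi_\nu)\,d\nu\le-\int Fw\,d\mu+\tfrac12\Delta^2.\tag{10}$$

Next we show that $\|w\|_{L^2(\mu)}\le\Delta$. The measure $\xi\,(\mu\otimes\mu)$ couples $\mu$ with itself, so $\|a_\mu w\mu\|_K\le\|w\|_{L^2(\mu)}$. Hence
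$$\|w\|_{L^2(\mu)}^2=\big\langle K(a_\mu w\mu),K(a_\mu(\nu-\mu))\big\rangle\le\|w\|_{L^2(\mu)}\,\Delta .$$

The formula $\phi=\mathcal T_\nu\psi$ shows that $\phi-\|\cdot\|^2$ is concave and that $\nabla\phi(x)=2\,\mathbb E_\pi[X-Y\mid X=x]$. The same statements hold for $\phi_\mu$ and the self-transport plan. By Lemma 10(iii),
$$\|\nabla\phi\|_{L^2(\mu)}\le2\sqrt{2S}+2\sqrt d,\qquad\|\nabla\phi_\mu\|_{L^2(\mu)}\le2\sqrt d .$$
For $x,x'$ in a common unit cell, the two concavity properties give
$$F(x)-F(x')=[\phi(x)-\phi(x')]+[\phi_\mu(x')-\phi_\mu(x)]\le\sqrt d\,\|\nabla\phi(x')\|+\sqrt d\,\|\nabla\phi_\mu(x)\|+2d .$$

By hypothesis, $w_-\mu$ and $w_+\mu$ give equal mass to every unit cell. We can therefore couple them cell by cell, and the coupling has total mass $\frac12\|w\|_{L^1(\mu)}\le\Delta/2$. Integrate the last display against this coupling, apply Cauchy–Schwarz, and substitute in (10):
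$$S\le2\sqrt{2dS}\,\Delta+5d\Delta+\tfrac12\Delta^2\le\tfrac12S+5d\Delta+(4d+\tfrac12)\Delta^2 .$$
Rearranging proves the lemma. ∎

## Appendix D. Compression at fixed regularization

Constants in this appendix may depend on $d$, $\mathbb P$ and $\eta$.

### D.1 The upper bound

**Proof of Theorem 4(a).** Let the ball $\mathcal X$ contain $\operatorname{supp}\mathbb P$. We follow the three steps of Algorithm 1.

*Step 1.* There are $O(n^{1/4})$ occupied cubes and a bounded number of constraints in each. The step takes $O(n)$ time, and $\mu$ has $O(n^{1/4})$ atoms.

If $\|g\|_{\mathcal H}\le1$, the derivatives of order $4d$ of $a_{\mathbb P_n}g=g/u_{\mathbb P_n}$ are bounded on $\mathcal X$, uniformly in $g$ and in the sample. On the intersection of a cube with $\mathcal X$, this function is thus within $C/n$ of a polynomial of degree less than $4d$. It follows that $\Delta(\mathbb P_n,\mu)\le C/n$.

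*Step 2.* This step takes $O(n^{1/2}\log^2n)$ time. By (8), the last iterate satisfies $c_0\le f-\phi_\mu\le c_0+\zeta$ on $\mathcal X$, for some $c_0$ and some $\zeta=O(1/n)$. Since $k>0$ and $\|a_\mu\mu\|_K=1$, we also have $c_0\le\log\|e^f\mu\|_K\le c_0+\zeta$. Hence $|\hat a-a_\mu|\le C/n$ on the atoms of $\mu$.

*Step 3.* Stirling's formula gives $p\sim\log n/\log\log n$. The step takes $O(n^{1/4}p^{3d})$ time and leaves at most $\binom{p-1+d}{d}+1\sim N_n$ atoms. Applying (6) to $\hat a(P_m-\mu)$ gives
$$\Delta(\mu,P_m)\le\frac Cn+C\Big(\frac{(2R^2)^p}{p!}\Big)^{1/2}\le\frac Cn+\frac C{\sqrt n}\Big(\frac{2R^2}{\log p}\Big)^{p/2}=o(n^{-1/2}).$$

By Lemma 1 and the triangle inequality, $\rho(\mathbb P_n,P_m)=o(n^{-1/2})$ uniformly over samples. Theorem 7 and Lemmas 1 and 2 complete the proof. ∎

### D.2 The exact constant

We construct a distribution whose samples take only polylogarithmically many distinct values. There are then few candidate supports, and randomly chosen masses defeat all of them at once.

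**Proof of Theorem 4(b).** *Construction.* For $p\ge1$, let $G_p:=\{\alpha/p:\alpha\in\mathbb N_0^d,\ |\alpha|\le p\}$. Let the variables $Y_{p,x}$ be independent and uniform on $[1,2]$, and set
$$\gamma:=\sum_{p\ge1}e^{-p}\sum_{x\in G_p}Y_{p,x}\delta_x,\qquad\mathbb P:=\frac{(K\gamma)\gamma}{\|\gamma\|_K^2}.$$
The mass of $\gamma$ and the norm $\|\gamma\|_K$ lie between positive deterministic constants. In particular, $\mathbb P\le C\gamma$.

The set $A_n:=\bigcup_{p\le2\log n}G_p$ has $O(\log^{d+1}n)$ elements, and $\mathbb P(A_n^c)=o(1/n)$. So, for every realization of the $Y_{p,x}$, the sample lies in $A_n$ with probability tending to one.

Fix $\eta$, and choose $\theta\in(0,1)$ with $\theta^d>1-\eta$. Put
$$p:=\lfloor\theta\log n/\log\log n\rfloor,\qquad M:=|G_p|\sim\theta^dN_n,\qquad m:=\lfloor(1-\eta)N_n\rfloor .$$
Then $p!=n^{\theta+o(1)}$. Also, $M-m\ge c_1M$ for some $c_1>0$ and all large $n$.

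*Conditioning of the lattice.* Write $\alpha_0=p-|\alpha|$ and $y_0=1-y_1-\dots-y_d$. The polynomial
$$g_\alpha(y):=\prod_{i=0}^d\frac1{\alpha_i!}\prod_{j=0}^{\alpha_i-1}(py_i-j)$$
has degree $p$, equals $1$ at $\alpha/p$, and vanishes on the rest of $G_p$. Each linear factor has $|\cdot|_1$ norm at most $(d+1)p$, and $\prod_i\alpha_i!\ge p!/(d+1)^p$. Hence $|g_\alpha|_1\le(e(d+1)^2)^p=n^{o(1)}$.

Define $B:\mathbb R^{G_p}\to\mathcal H$ by $Bz:=e^{-p}\sum_xz_xk(x,\cdot)$. Testing $Bz$ against each $g_\alpha e_0$ and using (5) gives
$$\|Bz\|_{\mathcal H}\ge\lambda\|z\|_2\quad\text{for all }z,\qquad\text{where }\lambda=n^{-\theta/2-o(1)}.$$

*One support.* Let $t:=n^{-(1+\theta)/4}$, so that $2t/\lambda=n^{-(1-\theta)/4+o(1)}$. Fix $E\subset A_n$ with $|E|\le m$, and let $V_E:=\operatorname{span}\{k(x,\cdot):x\in E\}$. The subspace $W:=\{z:Bz\perp V_E\}$ has dimension at least $M-m\ge c_1M$.

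Condition on all $Y_{p',x}$ with $p'\ne p$. Let $\mathcal Z\subset[1,2]^M$ be the set of values of $(Y_{p,x})_{x\in G_p}$ for which $\operatorname{dist}(K\gamma,V_E)\le t$. Suppose $z,z'\in\mathcal Z$ and $z-z'\in W$. Projecting onto $V_E^\perp$ gives $\|B(z-z')\|_{\mathcal H}\le2t$.

Each slice of $\mathcal Z$ parallel to $W$ therefore has diameter at most $2t/\lambda$. The projection of $\mathcal Z$ onto $W^\perp$ has diameter at most $\sqrt M$. A set of diameter $r$ lies in a cube of side $r$, so Fubini's theorem gives, for large $n$,
$$\Pr\{\operatorname{dist}(K\gamma,V_E)\le t\}\le M^{M/2}(2t/\lambda)^{c_1M}.$$

*All supports.* There are at most $(1+|A_n|)^M=n^{o(M)}$ sets $E$, and $M^{M/2}=n^{o(M)}$. The probability that some $E$ satisfies $\operatorname{dist}(K\gamma,V_E)\le t$ is thus at most $n^{-c_2M}$, for some $c_2>0$ and large $n$. This is summable in $n$ because $M\to\infty$.

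By the Borel–Cantelli lemma, we can fix one realization of the $Y_{p,x}$ such that, for every rational $\eta$ and all large $n$, no such $E$ exists. If $\nu$ is carried by a set $E\subset A_n$ with $|E|\le m$, then $u_\nu\in V_E$. Lemma 10(i) and (7) now give
$$S(\mathbb P,\nu)\ge\frac{t^2}{2\|\gamma\|_K^2}\ge c\,n^{-(1+\theta)/2}.$$
Since $\theta<1$, this proves the claim for rational $\eta$. It follows for all $\eta$ by monotonicity. ∎

### D.3 Distributions with a density

We use the classical cubature device of squaring a polynomial that vanishes at the nodes (Stroud, 1971). We also need the Remez inequality of Brudnyi and Ganzburg (1973). It states that, for a convex body $\mathcal B\subset\mathbb R^d$, a subset $E$ of positive measure, and a polynomial $g$ of degree at most $q$,
$$\sup_{\mathcal B}|g|\le\big(4d|\mathcal B|/|E|\big)^q\sup_E|g| .$$

**Proof of Theorem 4(c).** Choose a bounded set $A$ of positive measure on which $\mathbb P$ dominates a positive multiple of Lebesgue measure. Let $\theta\in(0,1)$ satisfy $\theta^d>1-\eta$, and put $q:=\lfloor\theta\log n/(2\log\log n)\rfloor$.

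For large $n$, $\binom{q+d}d$ exceeds the number of atoms of $\nu$. So some polynomial $g$ of degree at most $q$, with $|g|_1=1$, vanishes at all of them.

Expanding $g$ in products of Chebyshev polynomials gives $1=|g|_1\le C^q\sup_{[-1,1]^d}|g|$. The set $E:=\{x\in A:g(x)^2\le2|A|^{-1}\int_Ag^2\}$ has measure at least $|A|/2$. The Remez inequality, on a cube containing $A$ and $[-1,1]^d$, now gives $\int_Ag^2\ge C^{-q}=n^{-o(1)}$.

Since $a_{\mathbb P}\ge1$, (5) yields
$$n^{-o(1)}\le\int g^2e_0\,d\tilde{\mathbb P}=\langle g^2e_0,u_{\mathbb P}-u_\nu\rangle\le\sqrt{(2q)!}\,\rho(\mathbb P,\nu).$$
Here $(2q)!=n^{\theta+o(1)}$. Lemma 10(i) gives $S(\mathbb P,\nu)\ge n^{-\theta-o(1)}$, uniformly in $\nu$. ∎

**Remark 11.** The constant in Theorem 4(c) is attained when $d=1$ and $\mathbb P$ is carried by a compact interval on which it has a density bounded away from zero.

To see this, take $p$ as in Algorithm 1. Gauss quadrature for the measure $e_0\tilde{\mathbb P}_n$ gives a nonnegative $\gamma$ of bounded mass, on $\lceil p/2\rceil\sim N_n/2$ points of the interval, that agrees with $\tilde{\mathbb P}_n$ on $e_0,\dots,e_{p-1}$. Move each node to the nearest observation, at distance $O_p(\log n/n)$. Since $x\mapsto k(x,\cdot)$ is Lipschitz, (6) shows that the new measure $\gamma'$ satisfies $\|K\gamma'-u_{\mathbb P_n}\|_{\mathcal H}=o_p(n^{-1/2})$. Formula (7) turns $\gamma'$ into a coreset with $\rho(\mathbb P_n,P_m)\le2\|K\gamma'-u_{\mathbb P_n}\|_{\mathcal H}$. This coreset is lossless by Lemma 2.

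## Appendix E. Compression at arbitrary regularization

Constants in this appendix depend only on $d$, and in the lower bound also on $b$. After rescaling, $\mu$ lives on $[0,\ell]^d$ with $\ell=\varepsilon^{-1/2}$, and the target is $S(\mu,\nu)\le t:=e^{-L}$. In these units,
$$\Psi=\frac{\ell}{\sqrt t}\quad(L<1),\qquad\Psi=\frac L{\log(1+\sqrt L/\ell)}\ge\ell\sqrt L\quad(L\ge1).$$

Grids consist of half-open cubes with a vertex at the origin. For a grid of side at least $1$, the matrix $[e^{-\operatorname{dist}(Q,Q')^2/2}]$ has row sums at most $C$. Hence
$$\sum_{Q,Q'}v_Qv_{Q'}e^{-\operatorname{dist}(Q,Q')^2/2}\le C\sum_Qv_Q^2.\tag{11}$$
The same bound holds trivially for any family of at most $2^d$ cells.

### E.1 The upper bound

**Proof of Theorem 5(a).** *The case $L\ge1$.* Let $r:=\min\{\ell,\sqrt L\}$, and consider the cells $Q$ of side $r$ that meet $[0,\ell]^d$. Denote their centers by $z_Q$. There are at most $(2\ell/r)^d$ of them. Inequality (11) applies, because either $r\ge1$ or $r=\ell$. For a large constant $B=B(d)$, put
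$$p:=\Big\lceil\frac{BL}{\log(1+L/r^2)}\Big\rceil .$$

Choose $\nu$ by recombination, preserving the means of the following functions:

- $a_\mu1_Q$ and $a_\mu1_Q\,e_\alpha(\cdot-z_Q)$, for all $Q$ and all $|\alpha|<p$;
- $y\mapsto\int_U\xi(x,y)\,d\mu(x)$, for all unit cells $U$ that meet $[0,\ell]^d$.

The number of atoms is at most $(2\ell/r)^d(1+p^d)+(1+\ell)^d+1$. If $L\le\ell^2$, then $p\ell/r\le C\ell\sqrt L\le C\Psi$. If $L>\ell^2$, then $r=\ell$ and $p\le1+B\Psi$. In both cases $\ell\le\Psi$, so the count is at most $C(1+\Psi)^d$.

To bound the error, let $\zeta^2:=(dr^2/2)^p/p!$ and $x:=L/r^2$. From $\log(1+x)\le x/\sqrt{1+x}$ we get $p/r^2\ge B\sqrt{1+x}$. For $B\ge ed/2$ it follows that
$$\zeta^2\le\Big(\frac{edr^2}{2p}\Big)^p\le(1+x)^{-p/2}\le e^{-BL/2}.$$

Let $\gamma_Q$ be the restriction of $a_\mu(\nu-\mu)$ to $Q$. Its total variation is at most $2\tilde\mu(Q)$. By (6) and the pointwise decay of $k$,
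$$|\langle K\gamma_Q,K\gamma_{Q'}\rangle|\le4\tilde\mu(Q)\tilde\mu(Q')\min\{\zeta^2,e^{-\operatorname{dist}(Q,Q')^2}\}\le4\zeta\,\tilde\mu(Q)\tilde\mu(Q')e^{-\operatorname{dist}(Q,Q')^2/2}.$$
Since $k\ge e^{-dr^2}$ on $Q\times Q$, we also have $\sum_Q\tilde\mu(Q)^2\le e^{dr^2}\|\tilde\mu\|_K^2\le e^{dL}$. Now (11) gives
$$\Delta(\mu,\nu)^2\le Ce^{(d-B/4)L}.$$
The second family of constraints is exactly the hypothesis of Lemma 9. As $L\ge1$, taking $B$ large enough gives $S(\mu,\nu)\le e^{-L}$.

*The case $L<1$.* Take a grid of side $h\ge1$. Obtain $\nu$ by moving the mass of each cell $Q$ to one point of $Q\cap\operatorname{supp}\mu$. Let $H:=-\sum_Q\mu(Q)\log\mu(Q)$. This coupling shows that $\operatorname{OT}(\mu,\nu)\le dh^2+H$.

Apply (2) with $f=g=-\frac12\log\mu(Q)$ on each cell $Q$ of positive mass. By (11) with $v_Q=\sqrt{\mu(Q)}$, both $\operatorname{OT}(\mu,\mu)$ and $\operatorname{OT}(\nu,\nu)$ are at least $H-C'$ for a constant $C'$. Hence $S(\mu,\nu)\le dh^2+C'$.

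If $t\ge t_0:=2\max\{d,C'\}$, take $h=\sqrt{t/(2d)}$. This uses at most $(1+\ell/h)^d\le C(1+\Psi)^d$ atoms. If $e^{-1}<t<t_0$, use the construction for $L=1$. Since $1/\log(1+1/\ell)\le1+\ell$, it has at most $C(1+\ell)^d\le C(1+\Psi)^d$ atoms. ∎

### E.2 The lower bound

**Lemma 12 (Step functions).** *Let $q\ge\ell$ be an integer, and divide $[0,\ell]^d$ into $q^d$ equal cubes. Every function $g$ that is constant on these cubes and zero elsewhere satisfies*
$$\iint e^{-\|x-y\|^2/2}g(x)g(y)\,dx\,dy\ge\lambda_q\int g^2,\qquad\lambda_q:=\exp\{-Cq\log(1+q/\ell^2)\}.$$

*Proof.* The matrix of this quadratic form is a tensor power, so we may take $d=1$. Since $q\log(1+q/\ell^2)\ge q\log(1+1/q)\ge\log2$, constant factors can be absorbed into $\lambda_q$.

Let $h=\ell/q$, let $g_0,\dots,g_{q-1}$ be the values of $g$, and put $\chi(y):=\sum_jg_je^{ijy}$. Then $\int g^2=h\sum_jg_j^2$. The Fourier transform of $g$ satisfies $|\hat g(s)|\ge\frac2\pi h|\chi(hs)|$ for $|hs|\le\pi$. For any $\vartheta\in(0,\pi]$, the quadratic form equals
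$$\frac1{\sqrt{2\pi}}\int e^{-s^2/2}|\hat g(s)|^2ds\ \ge\ c\,h\,e^{-\vartheta^2/(2h^2)}\int_{-\vartheta}^{\vartheta}|\chi|^2 .$$

If $q\le\ell^2$, take $\vartheta=\pi$. Parseval's identity finishes the proof, because $h^{-2}=q^2/\ell^2\le Cq\log(1+q/\ell^2)$.

If $q>\ell^2$, take $\vartheta=\ell/\sqrt q<1$, so that $\vartheta^2/h^2=q$. For $y\in[0,\vartheta/q]$, interpolate at the nodes $e^{iy_j}$, where $y_j=y+j\vartheta/q$ and $0\le j<q$. The $j$th and $j'$th nodes are at distance at least $2\vartheta|j-j'|/(\pi q)$. Lagrange's formula gives
$$\sup|\chi|\le\sum_j\frac{(\pi q/\vartheta)^{q-1}}{j!\,(q-1-j)!}|\chi(y_j)|\le(2\pi e/\vartheta)^{q-1}\max_j|\chi(y_j)| .$$
Square this, bound the maximum by the sum over $j$, and average over $y$. Since $\sum_jg_j^2\le\sup|\chi|^2$, we obtain
$$\int_0^\vartheta|\chi|^2\ge(\vartheta/C)^{2q}\sum_jg_j^2 .$$
The claim follows because $\vartheta^2=\ell^2/q$ and $\log(1+q/\ell^2)\ge\log2$. ∎

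**Proof of Theorem 5(b).** Let $\nu$ have $m\ge1$ atoms and satisfy $S(\mu,\nu)\le t$. For a small constant $c$, balls of radius $c\ell m^{-1/d}$ about the atoms cover at most half of $[0,\ell]^d$. The remainder has $\mu$-mass at least $b/2$. Lemma 10(iii) therefore gives
$$c\,\ell^2m^{-2/d}\le2t+d.\tag{12}$$
When $L<1$ we have $t>1/e$, so (12) yields $m^{1/d}\ge c\ell/\sqrt t=c\Psi$, as required.

Now let $L\ge1$. By (12), $\ell\le Cm^{1/d}$. Hence $q:=\lceil\max\{\ell,(4m)^{1/d}\}\rceil$ satisfies $q\le Cm^{1/d}$, and it suffices to prove $\Psi\le Cq$. Divide $[0,\ell]^d$ into $q^d$ cubes $Q$ of side $h=\ell/q\le1$.

*The scaling is large on half of the cubes.* Let $x_Q$ maximize $u_\mu$ on the closure of $Q$. The Gram matrix $[k(x_Q,x_{Q'})]$ has row sums, and hence operator norm, at most $Ch^{-d}$. Since $\|u_\mu\|_{\mathcal H}=1$,
$$\sum_Qu_\mu(x_Q)^2\le Ch^{-d}=Cq^d\ell^{-d}.$$
So $a_\mu\ge c\ell^{d/2}$ throughout at least half of the cubes. On their union $G$, the measure $\tilde\mu$ dominates $c\ell^{-d/2}$ times Lebesgue measure.

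*Low rank approximation.* Let $\Phi$ be a feature map for the kernel $e^{-\|x-y\|^2/2}$, and put $\Sigma_\gamma:=\int\Phi(x)\otimes\Phi(x)\,d\gamma(x)$. The square of this kernel is $k$, so $\|\Sigma_\gamma\|_{\mathrm{HS}}=\|\gamma\|_K$. The operator $\Sigma_{\tilde\nu}$ has rank at most $m\le q^d/4$, while $\Sigma_{\tilde\mu}\succeq c\ell^{-d/2}\,\Sigma_{1_Gdx}$.

The nonzero eigenvalues of $\Sigma_{1_Gdx}$ are those of the kernel $e^{-\|x-y\|^2/2}$ on $L^2(G)$. By Lemma 12 and the min-max principle, at least $q^d/2$ of them are at least $\lambda_q$. Lemma 10(i) and the Eckart–Young theorem give
$$2e^{-L}\ge\|\Sigma_{\tilde\mu}-\Sigma_{\tilde\nu}\|_{\mathrm{HS}}^2\ge\frac{q^d}4\,c\,\ell^{-d}\lambda_q^2\ge c\,\lambda_q^2 .$$
Therefore $L\le C_1q\log(1+q/\ell^2)$ for a constant $C_1$.

*Conclusion.* Put $x=q/\ell^2$ and $y=\sqrt L/\ell$, so that $\Psi=L/\log(1+y)$. If $1+x\le(1+y)^2$, the last bound gives $\Psi\le2C_1q$. Otherwise $x>y(1+y)$, and $\log(1+y)\ge y/(1+y)$ gives $\Psi\le\ell^2y(1+y)\le q$. In both cases $m\ge c(1+\Psi)^d$. ∎
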